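# Robust Positive Consensus without Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Li, Tang and Li proved that two matrix inequalities per agent yield a state feedback law for robust positive consensus of heterogeneous linear agents. Their theorem assumes connected undirected switching graphs, a Metzler consensus pattern without stable modes, and nonnegative solutions of the regulator equations. We give a short proof of the full theorem that constructs no Lyapunov function. The reference generators are solved in closed form. Positivity then reduces disturbance attenuation to a bound on one constant matrix per agent, and this bound follows by evaluating the assumed inequality on a single vector. The argument also identifies the infimal attenuation level of the controller and of its observer-based version. An example shows that the companion output feedback theorem of the same authors needs an additional condition when the initial state of the controller is fixed in advance.

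## 1 Introduction

Agents that model concentrations, populations or buffer contents have nonnegative states. A consensus protocol for such agents must respect this constraint during the whole transient. For identical agents, this problem was studied by Valcher and Misra [2] and by Valcher and Zorzan [3].

Without sign constraints, heterogeneous agents are commonly handled in two layers, as in Wieland, Sepulchre and Allgöwer [4]. Identical reference generators synchronize over the network, and each agent tracks its own generator. Li, Tang and Li [1] adapted this architecture to positive agents with external inputs. Their main result [1, Theorem 1] guarantees nonnegative states, output consensus along a prescribed pattern, and a prescribed $L_2$ gain. A sequel [5] treats a discrete-time leader-following problem without disturbances.

The proof in [1], which is the only one we know, is a Lyapunov analysis. It splits off the disagreement coordinates, diagonalizes each Laplacian, and builds a common Lyapunov function for the generators. This function is added, with an adjustable weight, to a quadratic function of the tracking error. The sum is then estimated once for convergence and again for attenuation. Positivity is checked separately and plays no part in these estimates.

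Our approach is to let positivity supply the gain estimate. Two known ideas make this possible. The first, used by Scardovi and Sepulchre [6, Lemma 1 and Remark 1], is to factor the common dynamics out of the generators. The second is that the $L_2$ gain of a stable positive system is determined by its static gain; see Rantzer [7, Theorem 3] and the related work of Tanaka and Langbort [8]. We prove what we need of both. This paper makes two contributions.

- We prove [1, Theorem 1] with the same hypotheses and the same controller. Beyond linear algebra and variation of constants, the only tool is Young's inequality for scalar convolutions.
- Under the same standing assumptions, the argument gives the exact attenuation threshold for nonpositive feedback gains that make the local loops Metzler and Hurwitz. It also covers Metzler and Hurwitz observers started at zero. This corrects the attenuation claim of [1, Theorem 2], to which we give a counterexample.

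Section 2 fixes notation and proves a lemma on positive systems. Section 3 recalls the problem, and Section 4 contains the proof and its consequences. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminary

We write $M\ge 0$ if all entries of $M$ are nonnegative, and $M>0$ if in addition $M\ne0$. Negative definiteness is written $M\prec0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_2$ the norm of $L_2[0,\infty)$, and $\mathbf 1$ the all-one vector. A signal *decays exponentially* if its norm is at most $c\,\mathrm e^{-at}$ for some $a,c>0$.

A square matrix $F$ is *Metzler* if $F+cI\ge0$ for some scalar $c$. In that case $\mathrm e^{Ft}=\mathrm e^{-ct}\mathrm e^{(F+cI)t}\ge0$ for $t\ge0$. Let $\alpha(F)$ be the largest real part of an eigenvalue of $F$. The matrix is *Hurwitz* if $\alpha(F)<0$. In that case $\mathrm e^{Ft}$ decays exponentially and $\int_0^\infty \mathrm e^{Ft}\,\mathrm dt=-F^{-1}$.

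Put $(g*f)(t)=\int_0^t g(t-s)f(s)\,\mathrm ds$. For scalar $g\in L_1$ and $f\in L_2$, Young's inequality [9, Theorem 8.7] states that $\|g*f\|_2\le\|f\|_2\int_0^\infty|g(t)|\,\mathrm dt$.

Each tracking error below will obey a system of the form
$$\dot z=Fz+r(t)+Dd(t),\qquad e=Cz, \tag{1}$$
where $z(0)$ and $r$ are fixed and may have entries of either sign.

**Lemma 1.** *Let $F$ be Metzler and Hurwitz, let $C,D\ge0$, and let $r$ decay exponentially. Put $H=-CF^{-1}D$. Then $e$ decays exponentially when $d\equiv0$. For each $\gamma>\|H\|$ there is a constant $\kappa>0$ such that $\|e\|_2^2\le\gamma^2\|d\|_2^2+\kappa$ for all $d\in L_2$.*

**Proof.** Variation of constants gives $e=e_{\rm nom}+h*d$, where
$$e_{\rm nom}(t)=C\mathrm e^{Ft}z(0)+\int_0^tC\mathrm e^{F(t-s)}r(s)\,\mathrm ds,\qquad h(t)=C\mathrm e^{Ft}D .$$
If $a>0$ is a common decay rate of $\mathrm e^{Ft}$ and $r$, then $e_{\rm nom}(t)=O((1+t)\mathrm e^{-at})$. This proves the first claim.

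The kernel $h$ is nonnegative and has integral $H$. Young's inequality therefore gives $\|(h*d)_k\|_2\le\sum_jH_{kj}\|d_j\|_2$ for each component $k$. Squaring and summing yields $\|h*d\|_2\le\|H\|\,\|d\|_2$. Hence
$$\|e\|_2^2-\gamma^2\|d\|_2^2\le\big(\|e_{\rm nom}\|_2+\|H\|\,\|d\|_2\big)^2-\gamma^2\|d\|_2^2 .$$
The right side is a quadratic polynomial in $\|d\|_2$ with negative leading coefficient, so it is bounded above. ∎

## 3 Problem Formulation

We use the setting of [1]. There are $N\ge2$ agents
$$\dot x_i=A_ix_i+B_iu_i+D_id(t),\qquad y_i=C_ix_i, \tag{2}$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^l$. Each $A_i$ is Metzler and $B_i,C_i,D_i\ge0$. The external input $d\ge0$ is locally essentially bounded. The outputs should agree on a trajectory of the pattern
$$\dot x_0=A_0x_0,\qquad y_0=C_0x_0,\qquad x_0\in\mathbb R^{n_0}. \tag{3}$$

At time $t$ the agents communicate over $\mathcal G_{\sigma(t)}$, one of finitely many undirected graphs $\mathcal G_p$ on $\{1,\dots,N\}$. Its adjacency matrix is $[a_{ij}(t)]$, and $L_p$ denotes the Laplacian of $\mathcal G_p$. The signal $\sigma$ is piecewise constant, with finitely many switches in each bounded interval. This includes the dwell-time signals of [1].

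**Problem 1.** *Given $\gamma>0$, find controllers using only local and neighboring information such that the following hold for all initial states $x_i(0)\ge0$ and all $i$.*

1) *$x_i(t)\ge0$ for all $t\ge0$.*
2) *For some solution of (3) with $x_0(0)\ge0$, common to all agents, the error $e_i=y_i-y_0$ tends to zero when $d\equiv0$.*
3) *There is a constant $\kappa>0$ such that $\|e_i\|_2^2\le\gamma^2\|d\|_2^2+\kappa$ for every admissible $d$.*

As in the proofs of [1], $\kappa$ may depend on the initial states but not on $d$. Property 3) is trivial when $d\notin L_2$. The standing assumptions of [1] are the following.

**Assumption 1.** *$A_0$ is Metzler, and its spectrum lies in the closed right half-plane.*

**Assumption 2.** *All the graphs $\mathcal G_p$ are connected.*

**Assumption 3.** *For every $i$, the regulator equations*
$$A_iX_i+B_iU_i=X_iA_0,\qquad C_iX_i=C_0 \tag{4}$$
*have nonnegative solutions $X_i\in\mathbb R^{n_i\times n_0}$ and $U_i\in\mathbb R^{m_i\times n_0}$.*

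By Assumption 2, each $L_p$ is symmetric positive semidefinite with kernel spanned by $\mathbf 1$. Let $\underline\lambda>0$ be the smallest nonzero eigenvalue among all the $L_p$.

## 4 Main Result

We first solve the generator equations and then apply Lemma 1 to each agent.

### 4.1 Explicit solution of the reference generators

Agent $i$ runs the generator
$$\dot w_i=A_0w_i+\mu\sum_{j=1}^Na_{ij}(t)(w_j-w_i),\qquad w_i(0)\ge0 . \tag{5}$$
Throughout this section, the nonnegative initial values are arbitrary and $\mu$ is any number with
$$\mu\underline\lambda>\alpha(A_0). \tag{6}$$
Assumption 1 then gives $\mu>0$. The choice $\mu\ge\|A_0\|/\underline\lambda+1$ made in [1] satisfies (6). The consensus trajectory will be
$$x_0(t)=\mathrm e^{A_0t}\,\frac1N\sum_{j=1}^Nw_j(0).$$
Its initial value is nonnegative, and is nonzero unless all $w_j(0)$ vanish.

**Lemma 2.** *Under Assumptions 1–2 and (6), $w_i(t)\ge0$ for all $t\ge0$, and $w_i-x_0$ decays exponentially.*

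**Proof.** The matrix $W=[w_1\ \cdots\ w_N]$ satisfies $\dot W=A_0W-\mu WL_{\sigma(t)}$. Suppose that on $[0,t]$ the graphs $\mathcal G_{p_1},\dots,\mathcal G_{p_k}$ are active in turn, for durations $s_1,\dots,s_k$. Solving on each interval gives
$$W(t)=\mathrm e^{A_0t}\,W(0)\,\Phi,\qquad \Phi=\mathrm e^{-\mu s_1L_{p_1}}\cdots\mathrm e^{-\mu s_kL_{p_k}} .$$
All factors are nonnegative because $A_0$ and $-L_p$ are Metzler.

The $j$th factor of $\Phi$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself with norm at most $\mathrm e^{-\mu\underline\lambda s_j}$. Thus $\|\Phi-\frac1N\mathbf 1\mathbf 1^\top\|\le\mathrm e^{-\mu\underline\lambda t}$. Since $w_i(t)-x_0(t)$ is the $i$th column of $\mathrm e^{A_0t}W(0)(\Phi-\frac1N\mathbf 1\mathbf 1^\top)$, we obtain
$$\|w_i(t)-x_0(t)\|\le\|W(0)\|\,\big\|\mathrm e^{(A_0-\mu\underline\lambda I)t}\big\| . \tag{7}$$
The matrix $A_0-\mu\underline\lambda I$ is Hurwitz by (6). ∎

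### 4.2 Controller and solvability analysis

The state feedback controller of [1] consists of (5) and
$$u_i=K_{1i}x_i+K_{2i}w_i,\qquad K_{2i}=U_i-K_{1i}X_i . \tag{8}$$

**Theorem 1** (Li, Tang and Li [1, Theorem 1]). *Let Assumptions 1–3 hold and let $\gamma>0$. Suppose that diagonal matrices $Q_i>0$ and a scalar $\delta>0$ satisfy, for every $i$,*
$$\begin{aligned}&A_iQ_i-B_iB_i^\top+\delta Q_i>0,\\ &Q_iA_i^\top+A_iQ_i-2B_iB_i^\top+\gamma^{-2}D_iD_i^\top+Q_iC_i^\top C_iQ_i\prec0 .\end{aligned} \tag{9}$$
*Then the controller (5), (8), with $K_{1i}=-B_i^\top Q_i^{-1}$ and $\mu$ as in (6), solves Problem 1.*

The inverse in this statement exists. Indeed, if $(Q_i)_{kk}=0$, the first inequality would force $(B_iB_i^\top)_{kk}=0$, and the second would then give $(D_iD_i^\top)_{kk}<0$.

**Proof.** Fix an agent and drop its index. Put $F=A+BK_1$ and $G=BK_2$, so that $\dot x=Fx+Gw+Dd$. Since $FQ=AQ-BB^\top$, the hypotheses say that $(F+\delta I)Q>0$ and
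$$FQ+QF^\top+\gamma^{-2}DD^\top+QC^\top CQ\prec0 . \tag{10}$$

We begin with property 1). The matrix $F$ is Metzler because $Q^{-1}\ge0$. Also $G=B(U+B^\top Q^{-1}X)\ge0$, and $w\ge0$ by Lemma 2. Therefore
$$x(t)=\mathrm e^{Ft}x(0)+\int_0^t\mathrm e^{F(t-s)}\big(Gw(s)+Dd(s)\big)\,\mathrm ds\ge0 .$$

For properties 2) and 3), let $z=x-Xx_0$. By (4) we have $FX+G=XA_0$ and $CX=C_0$, so
$$\dot z=Fz+G(w-x_0)+Dd,\qquad e=Cz .$$
This is system (1), and $r=G(w-x_0)$ decays exponentially by Lemma 2. Lemma 1 gives both properties once we know that $F$ is Hurwitz and that $H=-CF^{-1}D$ satisfies $\|H\|<\gamma$. Each fact follows by evaluating (10) on one vector.

First, let $F^\top p=\lambda p$ for a nonzero complex vector $p$. Then (10) gives $2(\operatorname{Re}\lambda)\,p^*Qp<0$. Hence $F$ is Hurwitz.

Second, we may assume $H\ne0$. Take a unit vector $v$ with $\|H^\top v\|=\|H\|$, and define $p$ by $F^\top p=-C^\top v$. Then $D^\top p=H^\top v$, so $p\ne0$, and (10) gives
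$$\gamma^{-2}\|H\|^2<2v^\top CQp-\|CQp\|^2=1-\|v-CQp\|^2\le1 .$$
Hence $\|H\|<\gamma$. ∎

This completes the proof of the main theorem. The same argument applies to other gains, and the bound it produces cannot be improved.

**Corollary 1.** *Let Assumptions 1–3 and (6) hold. Let $K_{1i}\le0$ be such that each $F_i=A_i+B_iK_{1i}$ is Metzler and Hurwitz, and put*
$$\gamma_{\rm s}=\max_i\|C_iF_i^{-1}D_i\| .$$
*Then the controller (5), (8) has properties 1) and 2). Property 3) holds if $\gamma>\gamma_{\rm s}$ and fails if $\gamma<\gamma_{\rm s}$.*

**Proof.** Since $K_{2i}\ge0$, the preceding proof gives everything except the last assertion. Consider an agent with $\|H\|>\gamma$. Since $H\ge0$, we have $|Hv|\le H|v|$ entrywise, so some unit vector $v\ge0$ satisfies $\|Hv\|=\|H\|$. The constant input $d\equiv v$ gives $e(t)\to Hv$. If this input is switched off at time $T$, then
$$\|d\|_2^2=T,\qquad \|e\|_2^2\ge(\|H\|^2-o(1))\,T\quad\text{as }T\to\infty .$$
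No constant $\kappa$ works for all $T$. ∎

When only $y_i$ is measured, [1] replaces (8) by the observer-based law
$$u_i=K_{1i}\xi_i+K_{2i}w_i,\qquad \dot\xi_i=(A_i-K_{3i}C_i)\xi_i+B_iu_i+K_{3i}y_i . \tag{11}$$
Lemma 1 covers this case with no further estimate.

**Corollary 2.** *In the setting of Corollary 1, let each $\hat F_i=A_i-K_{3i}C_i$ be Metzler and Hurwitz, and let $\xi_i(0)=0$. Then the conclusions of Corollary 1 hold for the controller (5), (11), with $\gamma_{\rm s}$ replaced by*
$$\gamma_{\rm o}=\max_i\big\|C_iF_i^{-1}(I+B_iK_{1i}\hat F_i^{-1})D_i\big\| .$$

**Proof.** Drop the index and put $\bar x=x-\xi$. Then $\bar x(0)\ge0$ and
$$\frac{\mathrm d}{\mathrm dt}\begin{bmatrix}x\\ \bar x\end{bmatrix}=\begin{bmatrix}F&-BK_1\\0&\hat F\end{bmatrix}\begin{bmatrix}x\\ \bar x\end{bmatrix}+\begin{bmatrix}G\\0\end{bmatrix}w+\begin{bmatrix}D\\D\end{bmatrix}d .$$
The block matrix is Metzler and Hurwitz, and the forcing terms are nonnegative. This gives property 1). The pair $(x-Xx_0,\bar x)$ obeys the same equation with $w-x_0$ in place of $w$. With output matrix $[C\ \ 0]$, this is a system (1) whose static gain is $-CF^{-1}(I+BK_1\hat F^{-1})D$. Lemma 1 and the argument of Corollary 1 give the remaining claims. ∎

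**Remark 1.** The proof of Theorem 1 uses no differential inequality and has no weights or margins to tune. It also dispenses with the two external results invoked in [1], a positivity criterion for time-varying systems and a stability theorem for switched systems. The network enters only through $w_i\ge0$ and (7). Since (7) does not involve $\sigma$, the constant $\kappa$ and the exponential rate of convergence are uniform over all switching signals.

**Remark 2.** Theorem 2 of [1] asserts that a controller (5), (11) attains the level $\gamma$ whenever Assumptions 1–3 and (9) hold and diagonal matrices $P_i>0$ satisfy
$$P_iA_i-C_i^\top C_i+\delta P_i>0,\qquad A_i^\top P_i+P_iA_i-2C_i^\top C_i\prec0 . \tag{12}$$
With $K_{3i}=P_i^{-1}C_i^\top$, these inequalities make $\hat F_i$ Metzler and Hurwitz, by the argument used for $F$ above. Properties 1) and 2) thus follow from Corollary 2. However, the proof in [1] omits the term $D_id$ from the equation for $\bar x_i$, and property 3) can fail, as shown next. Adding the condition $\gamma>\gamma_{\rm o}$ restores it.

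## 5 Examples

We first show that no choice of gains rescues [1, Theorem 2] if $\xi_i(0)$ and $w_i(0)$ are fixed independently of the plant states. Take any connected graph, $A_0=0$, $C_0=1$, and identical agents with
$$A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad B=D=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$
Assumptions 1–3 hold with $X=\mathbf 1$ and $U=1$. For $P=Q=I$, $\delta=3$ and $\gamma^2=1/2$, the four matrices in (9) and (12) are, in order,
$$\begin{bmatrix}1&0\\1&2\end{bmatrix},\qquad\begin{bmatrix}-2&1\\1&-1\end{bmatrix},\qquad\begin{bmatrix}2&0\\1&1\end{bmatrix},\qquad\begin{bmatrix}-2&1\\1&-4\end{bmatrix}.$$
All four inequalities therefore hold.

Suppose a controller (5), (11) with arbitrary gains has properties 1) and 2). Fix an agent and let $d\equiv0$. By linearity, its trajectory from $x(0)=(0,c)^\top$ has the form $\psi+c\phi$, where $\psi$ and $\phi$ do not depend on $c$. Property 1) for all $c>0$ forces $\phi\ge0$. Since $\dot\phi_2=\phi_1-\phi_2$ and $\phi_2(0)=1$, it follows that $\phi_2(t)\ge\mathrm e^{-t}$.

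Let $k(s)$ be the transfer function of the controller from $y$ to $u$, and let $h$ be the closed-loop impulse response from $d$ to $y$. The Laplace transforms of $\phi_2$ and $h$ are, respectively,
$$\frac{s+1}{(s+1)^2-k(s)}\qquad\text{and}\qquad\frac1{(s+1)^2-k(s)} .$$
Thus $h=\mathrm e^{-t}*\phi_2\ge t\,\mathrm e^{-t}$. By property 2), the input $d\equiv1$ then gives $\liminf_{t\to\infty}e(t)\ge1$. Switching this input off at a large time, as in Corollary 1, violates property 3) for every $\gamma<1$. In particular, the asserted level $\gamma=1/\sqrt2$ is not attained.

The level used in the eight-agent simulation of [1, Section 5] is nevertheless valid. Substituting the matrices and gains listed there into Corollaries 1 and 2 gives the following static gains.

| Agents | State feedback | Output feedback |
|---|---|---|
| 1, 2, 7 | $2/3$ | $11/9$ |
| 3, 4 | $1$ | $2$ |
| 5, 6, 8 | $2$ | $3$ |

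Hence $\gamma_{\rm s}=2$ and $\gamma_{\rm o}=3$. Both lie below the value $\gamma=4$ chosen there.

## 6 Conclusion

The state feedback theorem of Li, Tang and Li follows from a product formula for the generators, Young's inequality, and two evaluations of the assumed matrix inequality. For the controllers of Corollaries 1 and 2, the attenuation threshold is the largest norm of a local static gain and does not depend on the network. Our argument relies on superposition, so nonlinear positive agents would require a different treatment.
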